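# Learning Non-decomposable Performance Measures: A Tale of Two Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for imbalanced data are judged by functions of their true positive and true negative rates, such as the F-measure, the G-mean and the Matthews correlation coefficient (MCC). We ask how much data is needed to compete, under such a measure, with the best member of a class of VC dimension $D$. We use the actual zero-one rates and assume nothing about the distribution.

We show that one quantity, the *split modulus* of the measure, governs the answer for every continuous monotone measure, every class and every degree of imbalance. Our upper and lower bounds agree up to logarithms and an explicit residual term. One method, TANDEM, attains the upper bound for all measures.

The familiar agnostic rate turns out not to be universal. With $n$ expected positives, the standard concave and pseudo-linear measures have minimax rate $\tilde\Theta(\sqrt{D/n})$. The squared MCC and the product of precision and recall have rate $\tilde\Theta((D/n)^{2/3}+n^{-1/2})$, with no margin condition. For the MCC and linear classifiers, the AND or OR of two halfspaces achieves the faster rate, and no method that returns a halfspace or a mixture of halfspaces can.

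## 1 Introduction

When positives are rare, accuracy says little about a classifier. Practitioners instead report a function $\Psi(P,N)$ of the true positive rate $P$ and the true negative rate $N$. Such a function is usually not an average over examples, so the classical theory of risk minimization does not say how hard it is to learn.

Narasimhan, Kar and Jain [1] identified two tractable families, the concave and the pseudo-linear measures. They reduced both to a sequence of weighted problems and solved these by point updates. With concave rewards in place of the true rates, they obtained a $T^{-1/2}$ rate from $T$ samples, and stated a $T^{-1/4}$ rate for the non-Lipschitz G-mean.

This leaves a basic question. *For a given measure and label skew, what is the best possible rate for the measure itself, and can solving weighted problems achieve it?* Uniform convergence suggests that every reasonable measure behaves like accuracy and needs about $D/\epsilon^2$ examples of the rare class. We show that this is false.

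**General Performance Measures** (Section 4). Take a distribution on three points, and split one point into two halves with slightly different class probabilities. The split modulus $\omega_\Psi(\kappa)$ is the most that a split of $\chi^2$-size $\kappa$ can raise the optimal value of $\Psi$. Up to logarithms and a residual, the minimax excess is $\omega_\Psi(D/T)$. The main step is to learn an ROC curve that no member of the class can noticeably beat at *two different* misclassification costs. We then turn any member that beats the curve into a split.

**Curved Performance Measures** (Section 5). For the two families of [1], the modulus is of order $\sqrt\kappa$. There is a third family, whose level curves bend the other way, for which it is at most of order $\kappa^{2/3}$. For the squared MCC, $\tilde\Theta(D/\epsilon^{3/2}+1/\epsilon^2)$ positives are necessary and sufficient. A method that must output a linear classifier needs $\Omega(D/\epsilon^2)$.

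**Table 1.** Minimax excess up to logarithmic factors in $T$, where $p\le 1/2$ is the proportion of positives and $n=pT\ge D\ge5$.

| Name | Expression | Rate |
|---|---|---|
| Min | $\min\{P,N\}$ | $\sqrt{D/n}$ |
| H-mean | $2PN/(P+N)$ | $\sqrt{D/n}$ |
| Q-mean | $1-\sqrt{((1-P)^2+(1-N)^2)/2}$ | $\sqrt{D/n}$ |
| G-mean | $\sqrt{PN}$ | $\sqrt{D/n}$ |
| $F_1$ | harmonic mean of precision and recall | $\sqrt{D/n}$ |
| Jaccard | $F_1/(2-F_1)$ | $\sqrt{D/n}$ |
| $\Psi_{\rm PR}$ | precision $\times$ recall | $(D/n)^{2/3}+n^{-1/2}$ |
| $\Psi_{\rm MCC}$ | $\max\{\mathrm{MCC},0\}^2$ | $(D/n)^{2/3}+n^{-1/2}$ |

These results are statistical. Our method makes polynomially many calls to a weighted empirical risk minimizer, and is efficient when that minimizer is. We do not claim an efficient algorithm for high-dimensional halfspaces.

## 2 Related Works

Plug-in methods threshold an estimate of the class probability and are consistent for many measures [2, 3]. Their rates depend on the quality of that estimate, and fast rates use smoothness and margin assumptions [4, 5]. Recent online and post-processing results treat concave or linear-fractional measures [6, 7, 8]. Cost-sensitive search [9] and the methods of [1] work inside a fixed class. For the balanced risk, bounds in terms of the number of positives appear in [10]. The upper bounds in the first six rows of Table 1 also follow from standard relative deviation inequalities. To our knowledge, the general characterization and the last two rows are new.

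Omnipredictors [11] compete with a class at all costs simultaneously, and [12] obtains near-optimal $T^{-1/2}$ rates for them. That rate cannot be improved at a single cost. Lemma 3 shows that a competitor cannot realize it at two well separated costs.

The closest technical work is on abstention. Bousquet and Zhivotovskiy [13] obtain fast agnostic rates when abstaining is slightly cheaper than guessing, using a relative of Audibert's star estimator [14]. Neu and Zhivotovskiy [15] give an online version. The probabilistic parts of Lemma 3 and Theorem 6 are cost-weighted adaptations of their ideas, the latter with a second-order correction in the spirit of [16]. Our classifiers never abstain: the curvature of the measure supplies the gain that abstention supplies in those works.

We also use ROC convex hulls [17], Boolean combinations of classifiers [18] and Assouad's method. Describing minimax rates by a modulus is an idea of Donoho and Liu [19].

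## 3 Problem Setting

We receive $T$ independent samples $(x,y)\in\mathcal X\times\{0,1\}$ from an unknown distribution with $\Pr[y=1]=p\in(0,1/2]$. Take $T\ge4$ even. A classifier is a map $g:\mathcal X\to[0,1]$, read as the probability of predicting $1$. Its *operating point* is
$$(u,t)=(\mathbb E[g],\ \mathbb E[yg]),\qquad\text{so that}\qquad P=\frac tp,\quad N=1-\frac{u-t}{1-p}.$$

A *performance measure* is a continuous function $\Psi:[0,1]^2\to[0,1]$ that is nondecreasing in $P$ and $N$. It may depend on $p$. We also regard $\Psi$ as a function of $g$ or of $(u,t)$. At fixed $u$ it is nondecreasing in $t$. In these coordinates,
$$F_1=\frac{2t}{p+u},\qquad \Psi_{\rm PR}=\frac{t^2}{pu},\qquad \mathrm{MCC}=\frac{t-pu}{\sqrt{p(1-p)u(1-u)}},$$
with $0/0=0$.

Let $\mathcal H$ be a class of $\{0,1\}$-valued classifiers of VC dimension $D\ge1$, with the usual measurability conditions. Let $\Psi^*$ be the supremum of $\Psi$ over the set $\operatorname{conv}\mathcal H$ of mixtures. The minimax excess is
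$$R_T(\Psi,\mathcal H)=\inf_{\hat g}\ \sup\ \mathbb E\big[(\Psi^*-\Psi(\hat g))_+\big],$$
where the infimum is over all learners and the supremum is over distributions with prior $p$.

The *valuation* of $g$ at cost $\theta\in(0,1)$ is $V_\theta(g)=\mathbb E[(y-\theta)g]=t-\theta u$. The letters $c,C$ denote positive absolute constants.

## 4 General Performance Measures

For a distribution $Q$ on finitely many points, let $M(Q)$ be the largest value of $\Psi$ over all classifiers.

**Definition 1 (Split Modulus).** Let $Q$ have prior $p$ and three points, some of which may have zero mass. Let the middle point have mass $\mu$ and class probability $\eta\in(0,1)$. For $0\le\delta\le\min\{\eta,1-\eta\}$, the *split* $Q^\delta$ replaces this point by two points of mass $\mu/2$ with class probabilities $\eta\pm\delta$. Define
$$\omega_\Psi(\kappa)=\sup\Big\{M(Q^\delta)-M(Q):\ \frac{\mu\delta^2}{\eta(1-\eta)}\le\kappa\Big\}.$$

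The residual accounts for the noise in evaluating a *single* classifier and for the $D/T$ error familiar from realizable learning.

**Definition 2 (Residual).** Let $\zeta_\Psi(a,\kappa)$ be the supremum of $|\Psi(P,N)-\Psi(P',N')|$ subject to
$$|P-P'|\le\sqrt{\frac{aP(1-P)}p}+\frac\kappa p,\qquad |N-N'|\le\sqrt{\frac{aN(1-N)}{1-p}}+\frac\kappa{1-p}.$$

### 4.1 A Two-cost Method for General Performance Measures

Write $o(\theta)=\theta/(1-\theta)$. To costs $\theta_1<\theta_2$ associate a center $\theta$ and a gap $\beta\in(0,1)$ through
$$o(\theta_1)=o(\theta)\frac{1-\beta}{1+\beta},\qquad o(\theta_2)=o(\theta)\frac{1+\beta}{1-\beta}.\tag{1}$$
The method fits a classifier at the central cost, emphasizes its mistakes and fits again. The OR of the two fits serves the lower cost and their AND serves the higher one.

> **Algorithm 1. TANDEM: Two-cost AND/or EMpirical method**
>
> 1. Divide the sample into a training half and a validation half. Let $\mathcal C$ consist of the two constant classifiers.
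> 2. For all $\theta_1<\theta_2$ in $\{1/T,\dots,(T-1)/T\}$, with $\theta,\beta$ as in (1):
>    - Let $h_1\in\mathcal H$ minimize the training error with weights $|y-\theta|$.
>    - Multiply the weights by $1+\beta/4$ where $h_1$ errs and by $1-\beta/4$ elsewhere.
>    - Let $h_2\in\mathcal H$ minimize the reweighted training error.
>    - Add $h_1\vee h_2$ and $h_1\wedge h_2$ to $\mathcal C$.
> 3. Return the mixture $\hat g$ of two members of $\mathcal C$ that maximizes $\Psi$ at the validation estimates of $P$ and $N$.

Only the last step uses $\Psi$. If $\Psi$ is quasi-convex, that step can return a single member of $\mathcal C$.

### 4.2 Convergence Analysis for TANDEM

Define the *lead* of a classifier $h$ at cost $\theta$ by $\phi_h(\theta)=V_\theta(h)-\max_{g\in\mathcal C}V_\theta(g)$.

**Lemma 3 (Two Costs).** *Let $\lambda=CD\log T/T$. With probability at least $1-1/(2T)$, all $h\in\operatorname{conv}\mathcal H$ and all $1/T\le\theta_1<\theta_2\le1-1/T$ satisfy*
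$$\min\{\phi_h(\theta_1),\phi_h(\theta_2)\}\le\lambda\,\frac{\theta_2(1-\theta_1)}{\theta_2-\theta_1}.\tag{2}$$

The bound is linear in $D/T$. A large lead is therefore confined to a narrow range of costs, which forces the learned ROC curve to have a long, almost straight piece beneath $h$. That piece becomes the middle point of a split.

To state this precisely, let $G(u)$ be the largest $t$ such that $(u,t)$ is the operating point of a mixture of $\mathcal C$.

**Lemma 4.** *Suppose that $h$ has operating point $(u,t)$ and satisfies (2) with $\lambda\ge1/T$. If $t-G(u)>10\lambda$, then*
$$\Psi(h)\le\max_{g\in\operatorname{conv}\mathcal C}\Psi(g)+\omega_\Psi(25\lambda).$$

**Theorem 5.** *Let $\kappa=CD\log T/T$ and $a=C\log T/T$. With probability at least $1-1/T$, simultaneously for all performance measures $\Psi$, the output of TANDEM satisfies*
$$\Psi(\hat g)\ge\Psi^*-\omega_\Psi(\kappa)-3\zeta_\Psi(a,\kappa).$$

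The proofs are in Appendices A and B.

### 4.3 The Case of Point Updates

For a finite class, Step 2 can be carried out in one pass. For each pair of costs, keep a distribution $\pi_i$ on $\mathcal H$, initially uniform. On receiving $(x_i,y_i)$, put
$$q_i=\mathbb E_{h\sim\pi_i}h(x_i),\qquad r_i(h)=(y_i-\theta)(h(x_i)-q_i),$$
and update
$$\pi_{i+1}(h)\propto\pi_i(h)\exp\big(\gamma r_i(h)+2\gamma^2r_i(h)^2\big),\qquad\gamma=\beta/8.$$
At the end, add to $\mathcal C$ the randomized classifiers $\mathbb E[h_1\vee h_2]$ and $\mathbb E[h_1\wedge h_2]$, where $(h_1,h_2)$ is drawn from the running average of $\pi_i\otimes\pi_i$. No data point is stored, although time and memory are polynomial in $|\mathcal H|$ and $T$.

**Theorem 6.** *Theorem 5 holds for this method with $\kappa=C\log(|\mathcal H|T)/T$.*

The proof is in Appendix C.

### 4.4 A Lower Bound for Every Measure

**Theorem 7.** *For every performance measure, every $p$ and every class of VC dimension $D\ge5$,*
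$$R_T(\Psi,\mathcal H)\ge\frac{1}{6\log_2(2D)}\ \omega_\Psi\Big(\frac{D}{192\,T}\Big).$$

The proof is in Appendix D. Theorems 5 and 7 determine the minimax excess, up to logarithms in the value and in the sample size, whenever the modulus dominates the residual. For a Lipschitz measure the residual is $\tilde O(n^{-1/2}+D/n)$. We do not claim that it is necessary for every $\Psi$, but it leaves no gap for any measure in Table 1.

## 5 Curved Performance Measures

A split lifts an operating point by at most about $\sqrt{\kappa s}$ above the midpoint of an achievable segment of half-width $s$. If the level curves of $\Psi$ bend suitably, moving to an endpoint of that segment gains about $s^2$ and requires no knowledge of the split. The largest possible net loss is then of order $\kappa^{2/3}$.

Call $\Psi$ *curved* if, for some $\nu>0$, every segment of operating points with midpoint $z$ and half-width $s$ in $u$ has an endpoint of value at least $\Psi(z)+\nu s^2$. Every strongly convex measure is curved.

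**Theorem 8.** *Fix $p$ and a Lipschitz measure $\Psi$, and let $\kappa\to0$.*

1. *Always $\omega_\Psi(\kappa)=O(\sqrt\kappa)$.*
2. *Suppose that $\Psi$ is quasi-concave and is differentiable at an interior point, with positive partial derivatives in $P$ and $N$. If both constant classifiers lie strictly below the tangent to the level curve there, then $\omega_\Psi(\kappa)=\Omega(\sqrt\kappa)$.*
3. *If $\Psi$ is curved, then $\omega_\Psi(\kappa)=O(\kappa^{2/3})$.*

Concave and pseudo-linear measures are quasi-concave. Apart from degenerate cases, the two families of [1] thus have the largest modulus that a Lipschitz measure can have.

The MCC loses its curvature near zero, the G-mean is not Lipschitz, and the constants above depend on $p$. The next result handles all three issues.

**Theorem 9.** *For every class of VC dimension $D\ge5$, every $p\le1/2$ and $n=pT\ge D$, the minimax excesses are those in Table 1, up to factors polylogarithmic in $T$. TANDEM attains all of them.*

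If the best MCC is $v>0$, an excess $\epsilon<v^2$ in its square is an excess of at most $\epsilon/v$ in the MCC. The faster rate therefore holds for the MCC itself whenever its optimum is bounded away from zero.

Finally, leaving the hypothesis class is necessary.

**Theorem 10.** *Let $\mathcal H$ be the halfspaces of $\mathbb R^d$, and let $n=pT\ge d$. For every learner with outputs in $\operatorname{conv}\mathcal H$, there is a distribution with prior $p$ on which the expected excess in $\Psi_{\rm MCC}$ is at least $c\sqrt{d/n}$.*

This covers exact maximization of the empirical MCC over halfspaces. It also covers every way of tuning class weights or thresholds that ends with a linear classifier. Theorems 8–10 are proved in Appendices E–G.

## A Proof of Lemma 3

Fix a pair of grid costs with center $\theta$ and gap $\beta$. Write $V=V_\theta$ and
$$d(h,h')=\mathbb E\big[|y-\theta|\,|h-h'|\big],\qquad J(h,h')=V(h)+V(h')+\beta\, d(h,h').$$
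Hats denote training averages.

**Deviations.** We use the relative Vapnik–Chervonenkis inequalities [20, Theorem 5.1]. For a family of events with growth function $S$ and a sample of size $m$, they imply that, with probability at least $1-\alpha$, every event $A$ in the family satisfies
$$|\Pr A-\widehat{\Pr}A|\le\sqrt{\lambda_0\widehat{\Pr}A}+\lambda_0,\qquad\lambda_0=\frac{4\log(8S(2m)/\alpha)}m.$$
Apply this with $\alpha=1/(2T)$ to the events $\{h=1,h'=0,y=j\}$, where $h,h'\in\mathcal H$ and $j\in\{0,1\}$. Sauer's lemma gives $\lambda_0=O(D\log T/T)$. These events do not depend on the costs.

Both $V(h)-V(h')$ and $d(h,h')$ are combinations of four such probabilities, with coefficients of absolute values $\theta,\theta,1-\theta,1-\theta$. Since $\sqrt{\lambda_0z}\le\beta z/8+2\lambda_0/\beta$, each differs from its empirical version by at most
$$\tfrac\beta8\,\hat d(h,h')+E,\qquad E=6\lambda_0/\beta.\tag{3}$$

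**The two fits.** The classifier $h_1$ maximizes $\hat V$. Expanding the weights shows that $h_2$ maximizes $\hat V(\cdot)+\frac\beta4\hat d(\cdot,h_1)$. Fix $h\in\mathcal H$ and put
$$e_*=\hat V(h_1)-\hat V(h)\ge0,\quad e=\hat V(h_1)-\hat V(h_2),\quad \hat d_*=\hat d(h_1,h),\quad \hat d=\hat d(h_1,h_2).$$
The choice of $h_2$ gives $\frac\beta4\hat d-e\ge\frac\beta4\hat d_*-e_*$. By (3),
$$\begin{aligned}V(h_1)-V(h)&\ge e_*-\tfrac\beta8\hat d_*-E,\\ V(h_2)-V(h_1)&\ge-e-\tfrac\beta8\hat d-E,\\ \beta\, d(h_1,h_2)&\ge\tfrac{7\beta}8\hat d-E.\end{aligned}$$
Add twice the first inequality to the other two:
$$J(h_1,h_2)-2V(h)\ge2e_*-\tfrac\beta4\hat d_*-e+\tfrac{3\beta}4\hat d-4E\ge-\frac{24\lambda_0}\beta.\tag{4}$$
By linearity, (4) holds for all $h\in\operatorname{conv}\mathcal H$.

**Passing to two costs.** Let $c_1=(1+\beta)(1-\theta)+(1-\beta)\theta$ and $c_2=2-c_1$. Both are positive. By (1), for $y\in\{0,1\}$,
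$$c_1(y-\theta_1)=(y-\theta)+\beta|y-\theta|,\qquad c_2(y-\theta_2)=(y-\theta)-\beta|y-\theta|.$$
It follows that
$$c_1V_{\theta_1}(h_1\vee h_2)+c_2V_{\theta_2}(h_1\wedge h_2)=J(h_1,h_2),\qquad c_1V_{\theta_1}(h)+c_2V_{\theta_2}(h)=2V(h).$$
So (4) gives $\min_i\phi_h(\theta_i)\le12\lambda_0/\beta$. Moreover,
$$\frac{\theta_2-\theta_1}{\theta_2(1-\theta_1)}=1-\frac{o(\theta_1)}{o(\theta_2)}=\frac{4\beta}{(1+\beta)^2}\le4\beta .$$
This proves (2) on the grid, with $48\lambda_0$ in place of $\lambda$.

For other costs, round $\theta_1$ down and $\theta_2$ up. The fraction in (2) is at least $1$ and does not increase under this rounding. Since $\phi_h$ is $1$-Lipschitz, any $\lambda\ge48\lambda_0+1/T$ works. ∎

## B Proofs of Lemma 4 and Theorem 5

**Proof of Lemma 4.** The function $G$ is concave and piecewise linear, with $G(0)=0$, $G(1)=p$ and $G(u')\le\min\{u',p\}$. Its slopes therefore lie in $[0,1]$. Put $\Delta=t-G(u)>10\lambda$, and note that $0<u<1$.

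*Two tangents.* Draw the tangents to $G$ from the point $(u,t-\Delta/2)$. Their slopes are
$$\theta_2=\min_{u'<u}\frac{t-\Delta/2-G(u')}{u-u'},\qquad\theta_1=\max_{u'>u}\frac{G(u')-t+\Delta/2}{u'-u}.$$
Let them touch $G$ at $u-L$ and $u+R$, and put $b=\theta_2-\theta_1$. Concavity between the touching points gives
$$G(u)\ge t-\frac\Delta2-\frac{bLR}{L+R}.$$
Hence $b>0$ and $s:=\Delta/(2b)\le\min\{L,R\}$.

Since $\theta_1<\theta_2$, both lines lie above $G$ on all of $[0,1]$. Thus $\phi_h(\theta_1)=\phi_h(\theta_2)=\Delta/2$. Taking $u'=0$ and $u'=1$ above shows that both slopes lie in $[\Delta/2,1-\Delta/2]$. So (2) applies and gives
$$b\le\frac{2\lambda}\Delta\,\theta_2(1-\theta_1).$$

*The chord.* Let $\eta$ be the slope of the chord of $G$ over $[u-s,u+s]$. This interval lies between the touching points, so $\eta\in[\theta_1,\theta_2]$. Therefore
$$\eta(1-\eta)\ge\theta_1(1-\theta_2)=\theta_2(1-\theta_1)-b\ge\tfrac12\theta_2(1-\theta_1),$$
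and so
$$b\Delta\le4\lambda\,\eta(1-\eta).\tag{5}$$
The gap between either tangent and $G$ is convex. It vanishes at the touching point and equals $\Delta/2$ at $u$, so it is at most $\Delta/2$ in between. Thus
$$G(u-s)\ge t-\Delta-\theta_2s,\qquad G(u+s)\ge t-\Delta+\theta_1s.$$
Define $\delta$ by $\delta s=t-\frac12\big(G(u-s)+G(u+s)\big)$. Then $\Delta\le\delta s\le5\Delta/4$, and (5) gives
$$\delta\le\tfrac52b\le\eta(1-\eta),\qquad 2s\delta^2\le\tfrac{25}4\,b\Delta\le25\lambda\,\eta(1-\eta).$$

*The split.* Let $Q$ have masses $u-s$, $2s$ and $1-u-s$. Its class probabilities are the slopes of the chords of $G$ over the three corresponding intervals, so its prior is $p$. These slopes are nonincreasing, so every operating point of $Q$ lies on or below the three chords, and hence on or below $G$. Thus $M(Q)\le\max_{\operatorname{conv}\mathcal C}\Psi$.

The split $Q^\delta$ is admissible in the definition of $\omega_\Psi(25\lambda)$. Accepting its first point and the upper half of its middle point gives the operating point
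$$\big(u,\ G(u-s)+s(\eta+\delta)\big)=(u,t).$$
Therefore $\Psi(h)\le M(Q^\delta)\le M(Q)+\omega_\Psi(25\lambda)$. ∎

**Proof of Theorem 5.** Take $\kappa\ge25\lambda$, write $\zeta=\zeta_\Psi(a,\kappa)$, and work on the event of Lemma 3. Let $h\in\operatorname{conv}\mathcal H$ have operating point $(u,t)$.

If $t-G(u)>10\lambda$, apply Lemma 4. Otherwise the point $(u,G(u))$ loses at most $\kappa/p$ in $P$ and $\kappa/(1-p)$ in $N$, and so at most $\zeta$ in $\Psi$. Every point on the graph of $G$ is a mixture of two members of $\mathcal C$. Some such mixture therefore has value at least $\Psi^*-\omega_\Psi(\kappa)-\zeta$.

Condition on the training half, and note that $|\mathcal C|\le T^2$. If $pT$ exceeds a large multiple of $\log T$, the validation half contains at least $pT/4$ positives with probability at least $1-1/(8T)$. Bernstein's inequality and a union bound then place all estimates of $P$ within the tolerance of Definition 2, except with probability $1/(8T)$. For smaller $pT$ that tolerance exceeds $1$. The same argument applies to $N$.

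The tolerances are concave in $P$ and $N$, so these bounds extend to mixtures. Step 3 therefore loses at most $2\zeta$. None of the events used depends on $\Psi$. ∎

## C Proof of Theorem 6

Fix a pair of costs, let $h$ maximize $V_\theta$ over $\mathcal H$, and write $r_i=r_i(h)$ and $v_i=|y_i-\theta|q_i(1-q_i)$.

Under $\pi_i$, the function $r_i(\cdot)$ has mean zero and second moment at most $v_i$. Since $e^z\le1+z+z^2$ for $|z|\le1$ and $\gamma\le1/8$, the normalizer of the update is at most $\exp(4\gamma^2v_i)$. The final weight of $h$ is at most $1$, so
$$\sum_i(\gamma r_i+2\gamma^2r_i^2)\le\log|\mathcal H|+4\gamma^2\sum_iv_i.$$
Put $X_i=\gamma r_i-8\gamma^2v_i$. Then $|X_i|\le1/2$ and $X_i^2\le2\gamma^2r_i^2+\gamma^2v_i$. Hence $\sum_i(X_i+X_i^2)\le\log|\mathcal H|$.

Let $\mathbb E_i$ denote expectation given the first $i-1$ points. Since $e^{-z-z^2}\le1-z$ for $|z|\le1/2$, the process $\exp\sum_i(\mathbb E_iX_i-X_i-X_i^2)$ is a supermartingale. With probability at least $1-T^{-3}$, therefore,
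$$\sum_i\mathbb E_iX_i\le\log(|\mathcal H|T^3).$$
For independent $h_1,h_2\sim\pi_i$ we have $\mathbb E\,d(h_1,h_2)=2\,\mathbb E_iv_i$. As $8\gamma=\beta$, this gives
$$\mathbb E_iX_i=\tfrac\gamma2\big(2V_\theta(h)-\mathbb E\,J(h_1,h_2)\big).$$
Averaging over the $T/2$ training points proves (4) for the average of $J$, with $\lambda_0=O(\log(|\mathcal H|T)/T)$. Take a union bound over the pairs of costs. The identities in Appendix A are preserved by averaging, so the rest of Appendices A and B applies unchanged. ∎

## D Proof of Theorem 7

Let $k=\lfloor(D-3)/2\rfloor\ge D/6$ and $\kappa=k/(32T)$. Fix a split $(Q,\delta)$ admissible for $\omega_\Psi(\kappa)$. For $0\le m\le\mu$, split only a portion $m$ of the middle point into halves with class probabilities $\eta\pm\delta$. Let $M_m$ be the resulting optimal value, so that $M_0=M(Q)$ and $M_\mu=M(Q^\delta)$.

Fix the values of a classifier on the two outer points, and the total mass $r$ that it accepts from the middle. This fixes $u$, and fixes $t$ up to the additive term
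$$A=\delta\cdot(\text{accepted mass at }\eta+\delta)-\delta\cdot(\text{accepted mass at }\eta-\delta).$$
The largest possible $A$ is $\delta\min\{r,\mu-r,m/2\}$. By monotonicity of $\Psi$,
$$A\le\delta m/4\ \Rightarrow\ \Psi\le M_{m/2},\qquad A\le0\ \Rightarrow\ \Psi\le M_0.\tag{6}$$

Take $2k+3$ points shattered by $\mathcal H$. Three represent the outer points and the unsplit part of the middle. The rest form pairs $(a_i,b_i)$, with mass $m/(2k)$ on each point and class probabilities $\eta+\sigma_i\delta$ and $\eta-\sigma_i\delta$. The signs $\sigma_i$ are independent and uniform. For every $\sigma$, the prior is $p$ and $\Psi^*=M_m$.

Flipping one sign changes the law of one sample by a squared Hellinger distance of at most
$$\frac mk\cdot\frac{2\delta^2}{\eta(1-\eta)}\le\frac{2\kappa}k=\frac1{16T}.$$
The laws of the whole sample are thus within total variation distance $1/4$. For any learner,
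$$\frac{A}{\delta m/2}=\frac1k\sum_i\sigma_i\big(\hat g(a_i)-\hat g(b_i)\big)$$
lies in $[-1,1]$ and has mean at most $1/4$. By Markov's inequality, it is at most $1/2$ with probability at least $1/6$. So (6) gives
$$M_m-M_{m/2}\le6R_T.$$

When $m\le\mu/k$, put all the split mass on a single pair instead. The same Hellinger bound holds, so $A\le0$ with probability at least $3/8$. Hence $M_m-M_0\le\frac83R_T$.

Halve $m$ a total of $\lceil\log_2k\rceil$ times, starting from $\mu$, and then apply this last inequality. Summing gives $M(Q^\delta)-M(Q)\le6\log_2(2D)\,R_T$. ∎

## E Proof of Theorem 8

We record two observations that are also used in Appendix F.

**From a split to a segment.** Take an admissible split with $M(Q^\delta)>M(Q)$, and an optimal classifier for $Q^\delta$ with operating point $(u,t)$. Let $g_+,g_-$ be its values on the upper and lower halves. Then $g_+>g_-$, since otherwise averaging them would do at least as well on $Q$.

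Put $s=\mu(g_+-g_-)/2$. Giving the middle point of $Q$ any value in $[g_-,g_+]$ shows that $Q$ achieves the whole segment with endpoints
$$(u\pm s,\ t-\delta s\pm\eta s).\tag{7}$$
Since $2s\le\mu$ and $\mu\eta\le p$,
$$\delta^2s\le\tfrac12\kappa\,\eta(1-\eta)\le\kappa/8,\qquad\delta s\le\tfrac12\sqrt{\kappa p}.\tag{8}$$

**From a segment to a split.** Take a segment of half-width $s$ and slope $\eta\in(0,1)$. Suppose that joining its ends to $(0,0)$ and $(1,p)$ gives a concave polygon with slopes in $[0,1]$. This polygon is the upper boundary of the operating points of a three-point distribution $Q$. The split with
$$\delta=\sqrt{\kappa\,\eta(1-\eta)/(2s)}\tag{9}$$
is admissible provided that $\delta\le\min\{\eta,1-\eta\}$. It achieves the point at height $\delta s$ above the midpoint of the segment.

**The three claims.** For part 1, compare $(u,t)$ with the midpoint of (7) and use (8).

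For part 3, compare it with the better endpoint of (7). If $L$ is the Lipschitz constant in $t$, the loss is at most $L\sqrt{\kappa s}-\nu s^2=O(\kappa^{2/3})$.

For part 2, take a short fixed segment of the tangent, centered at the given point $z$. The assumptions make the resulting polygon concave, with slopes in $(0,1)$. By quasi-concavity and continuity, $\Psi\le\Psi(z)$ on and below the tangent, so $M(Q)=\Psi(z)$. The split (9) lifts $z$ by $\Omega(\sqrt\kappa)$, which raises $\Psi$ by the same order. ∎

## F Proof of Theorem 9

### F.1 A variational formula

For real numbers $\pi_0\le\pi_1$ and a normalizer $Z$, put
$$\ell_\pi(g)=1-\frac1Z\,\mathbb E\big[g(y-\pi_1)^2+(1-g)(y-\pi_0)^2\big].$$
With $\rho=\pi_1-\pi_0$ and $\theta=(\pi_0+\pi_1)/2$, this is the affine function
$$\ell_\pi(u,t)=\text{const}+\frac{2\rho}Z(t-\theta u).\tag{10}$$
Least squares gives two identities:

- $\Psi_{\rm MCC}=\max_{\pi_0\le\pi_1}\ell_\pi$, with $Z=p(1-p)$. Where this is positive, the maximizers are $\pi_1=t/u$ and $\pi_0=(p-t)/(1-u)$. The value is $\rho^2u(1-u)/Z=\rho(P+N-1)$.
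- $\Psi_{\rm PR}=\max_{\pi_0=0\le\pi_1}\ell_\pi$, with $Z=p$. The maximizer is $\pi_1=t/u$, and the value is $\rho^2u/Z$.

In particular, both measures are convex and monotone, and both are at most $P$. Also $\Psi_{\rm MCC}\le N$.

### F.2 Upper bounds on the modulus

For Min, H-mean, Q-mean, $F_1$ and Jaccard, lowering $t$ by $\delta s$ at fixed $u$ costs $O(\delta s/p)$. By (8), this is $O(\sqrt{\kappa/p})$.

For the G-mean, the midpoint of (7) has true positive mass at least $\eta s$ and true negative mass at least $(1-\eta)s$, because both endpoints are feasible. By (8), adding $\delta s$ raises the square root of either mass by at most $\sqrt\kappa$. So again $\omega_\Psi(\kappa)=O(\sqrt{\kappa/p})$.

For the last two measures, let $\Gamma=M(Q^\delta)-M(Q)>0$, and let $\pi$ be optimal at $(u,t)$. Evaluating $\ell_\pi$ at the midpoint of (7) gives
$$\Gamma\le2\rho\delta s/Z.\tag{11}$$
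If $\rho<2\delta$, then (8) and $Z\ge p/2$ give $\Gamma\le\kappa/p$.

Suppose that $\rho\ge2\delta$. For $\Psi_{\rm PR}$, select $\pi_1$ and put $w=u$. For $\Psi_{\rm MCC}$, select $\pi_1$ if $u\le1/2$ and $\pi_0$ otherwise, and put $w=\min\{u,1-u\}$. In both cases $\rho^2w\le2Z$.

Move the selected coordinate by $\pm2\delta$. This preserves $\pi_0\le\pi_1$, lowers $\ell_\pi(u,t)$ by exactly $4\delta^2w/Z$, and moves $\theta$ to $\theta'=\theta\pm\delta$. Choose the sign so that $|\eta-\theta'|\ge\delta$.

At one endpoint of (7), the quantity $t-\theta'u$ exceeds its value at $(u,t)$ by $s(|\eta-\theta'|-\delta)\ge0$. By (10),
$$\Gamma\le4\delta^2w/Z.\tag{12}$$
Multiplying (12) by the square of (11) and using (8),
$$\Gamma^3\le\frac{16\rho^2w\,(\delta^2s)^2}{Z^3}\le\frac{\kappa^2}{2Z^2}.$$
Since also $\Gamma\le1$, we conclude that $\omega_\Psi(\kappa)\le2(\kappa/p)^{2/3}$.

### F.3 Upper bounds on the residual

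We may assume $a\le\kappa\le p/4$, since otherwise the claimed rates are trivial. Min, H-mean and Q-mean are Lipschitz, so
$$\zeta_\Psi(a,\kappa)=O\big(\sqrt{a/p}+\kappa/p\big).\tag{13}$$
For the G-mean, the tolerances in Definition 2 change $\sqrt P$ and $\sqrt N$ by $O(\sqrt{\kappa/p})$, which bounds its residual.

For the other four measures, use the coordinates $t$ and $f=u-t$. Their derivatives are $O(1/p)$ in $t$ and $O(1/(p+f))$ in $f$. For $F_1$ and Jaccard this is a direct computation. For the last two it follows from F.1, because the coefficient of $f$ has magnitude at most $\pi_1^2/Z$, and $\pi_1\le p/(p+f)$ wherever the measure is positive.

These measures are therefore $O(1)$-Lipschitz in $t/p$ and $\log(p+f)$. The tolerances change $t$ by at most $\sqrt{ap}+\kappa$ and $f$ by at most $\sqrt{af}+\kappa$. So (13) holds for them too.

Theorem 5 now gives all the upper bounds in Table 1.

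### F.4 Lower bounds on the modulus

As $\omega_\Psi$ is nondecreasing, it suffices to consider small $\kappa/p$.

The first four measures lie between $\min\{P,N\}$ and $(P+N)/2$. Take $\mu=1$ and $\eta=p$, so that $M(Q)=1/2$, and take $\delta=\sqrt{\kappa p(1-p)}$. Accepting only the upper half gives $P=1/2+\xi$ and $N\ge1/2$, where $\xi=\delta/(2p)\le1/2$. Mix in the all-negative classifier with weight $\xi/2$. Both rates are then at least $1/2+\xi/4$, so $\omega_\Psi(\kappa)\ge c\sqrt{\kappa/p}$.

The last four measures are quasi-convex. Consider the point $z=(p,3p/4)$, whose value exceeds that of both constant classifiers. The level curve through $z$ has slope $\eta\in[3/8,1/2]$ there. Near $z$, in the coordinates $(u/p,t/p)$, the second derivatives are bounded and the derivative in $t/p$ is bounded below, uniformly in $p\le1/2$.

Take the tangent segment of half-width $pS$, with $S\le1/10$. The resulting polygon has slopes
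$$1\ge\frac{3/4-\eta S}{1-S}\ge\eta\ge\frac{p(1/4-\eta S)}{1-p(1+S)}\ge0.$$
By quasi-convexity, $M(Q)$ is attained at a vertex. So $M(Q)\le\Psi(z)+CS^2$, and the split (9) gives
$$\omega_\Psi(\kappa)\ge c\sqrt{\kappa S/p}-CS^2.$$
Taking $S$ to be a small multiple of $(\kappa/p)^{1/3}$ makes the split admissible and gives $\omega_\Psi(\kappa)\ge c(\kappa/p)^{2/3}$.

For $F_1$ and Jaccard the level curves are straight, so the term $CS^2$ is absent. Taking $S=1/10$ gives $\omega_\Psi(\kappa)\ge c\sqrt{\kappa/p}$.

Theorem 7 now gives every term in Table 1 that involves $D$.

### F.5 The term $n^{-1/2}$

Put $(\alpha,b)=\big(\frac{3p}{4-p},\frac{4p}{3+p}\big)$ for $\Psi_{\rm MCC}$, and $(\alpha,b)=\big(\frac{3p}4,\frac{4p}3\big)$ for $\Psi_{\rm PR}$. Define two distributions $Q_\pm$ on three shattered points:

- Point 1 is purely positive, with mass $\alpha\pm\epsilon p$.
- Point 3 is purely negative, with mass $1-b$.
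- Point 2 carries the remaining positive and negative mass.

The labeling that accepts $\{1,2\}$ has value $3/4$ under both distributions. The labeling that accepts $\{1\}$ has value at least $3/4+\epsilon/2$ under $Q_+$ and at most $3/4-\epsilon/2$ under $Q_-$.

For small $\epsilon$, every other labeling has value at most $3/5$. Indeed, rejecting point 1 gives $P\le1/4+\epsilon$. Accepting point 3 gives $N\le1/7$ in the MCC case, and precision at most $3/5$ in the other case.

Write $\hat g$ as a mixture of labelings, with weight $w$ on $\{1\}$. By convexity, its excess is at least $(1-w)\epsilon/2$ under $Q_+$ and at least $w\epsilon/2$ under $Q_-$.

Since $\alpha\ge3p/4$ and $p-\alpha\ge p/7$, the squared Hellinger distance between $Q_+$ and $Q_-$ is $O(p\epsilon^2)$. For $\epsilon=c/\sqrt n$, the two sample laws are within total variation distance $1/2$. Hence $R_T\ge\epsilon/8$. ∎

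## G Proof of Theorem 10

Give each of the $2d$ points $\pm e_i$ mass $2p/(3d)$ and class probability $3/4\pm\sigma_i\delta$, where $\sigma$ is a uniform sign vector and $\delta=c\sqrt{d/n}\le1/4$. Put the remaining mass at the origin, with label $0$. The prior is $p$.

A classifier with precision $\pi_1\ge p$ has
$$\Psi_{\rm MCC}=\frac{(\pi_1-p)^2\,u}{p(1-p)(1-u)}.\tag{14}$$
The halfspace $h_\sigma=\mathbf 1\{\langle\sigma,x\rangle\ge1/2\}$ has $u=2p/3$ and $\pi_1=3/4+\delta$. Its value $v$ does not depend on $\sigma$ and is at least $1/24$.

Let $h$ be any halfspace, and let $K$ be the number of pairs $\pm e_i$ on which it differs from $h_\sigma$. We claim that
$$\Psi_{\rm MCC}(h)\le v\,(1-2\delta K/d).\tag{15}$$

If $h$ accepts the origin, every point that it rejects has class probability at least $1/2\ge p$. Its MCC is then nonpositive, and (15) holds.

If $h$ rejects the origin, it accepts at most one point of each pair, because halfspaces are convex. Suppose it accepts $j$ points, of which $m$ have class probability $3/4-\delta$. Then $K=d-j+m$. The case $j=0$ is trivial. For $j\ge1$, the precision is $3/4+\delta-2\delta m/j$, and (14) gives
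$$\frac{\Psi_{\rm MCC}(h)}v\le\frac jd\Big(1-\frac{2\delta m}j\Big)\le1-\frac{2\delta K}d.$$
This proves (15). By convexity, it extends to mixtures, with $K$ replaced by its average.

Flipping one sign changes the law of one sample by a squared Hellinger distance of $O(p\delta^2/d)$. For small $c$, the corresponding sample laws are within total variation distance $1/4$. Any learner therefore has $\mathbb EK\ge3d/8$. By (15), its expected excess is at least $3v\delta/4\ge\delta/32$ for some $\sigma$. ∎
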